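# Attack Size versus Hidden Arguments in SETAFs under 3-valued Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collective attacks make argumentation frameworks more expressive, yet ordinary attacks can simulate them with exponentially many auxiliary arguments. We study what can be done with fewer. Let $k$ be the least attack size with which SETAFs having $h$ hidden arguments realize, under projection, every set of labellings of $n$ arguments in the 3-valued SETAF signature. For stable and preferred semantics we give a formula for $k$ that is exact up to additive terms $O(\log(n+h))$ in $k$ and $h$. For $\log n\ll h\ll n$ it yields $k=n-(2+o(1))\sqrt{nh\ln 2}$. The lower bound also holds for admissible and complete semantics, where in the same range we prove an upper bound with $\sqrt3$ in place of $2$. Under all four semantics, $k=(1-o(1))n$ if and only if $h=o(n)$.

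## 1 Introduction

In Dung's argumentation frameworks (AFs) [3], every attack comes from a single argument. The SETAFs of Nielsen and Parsons [11] let a set of arguments attack jointly. The resulting gain in expressiveness is measured by *signatures*, which collect the outcomes that a formalism can produce under a semantics.

Dvořák, Keshavarzi Zafarghandi and Woltran [5] characterised the 3-valued signatures of SETAFs under stable, preferred, conflict-free and grounded semantics. In their realizing frameworks, the entire set of accepted arguments of a labelling acts as one attacker. An attack may therefore involve nearly all arguments. We ask how far these realizations can be improved if we may add *hidden* arguments, whose labels are ignored.

Counting all frameworks with attacks of size $k$ cannot give a lower bound beyond about $n/2$, since at that size there are already about $2^n$ possible attackers. We show that the true barrier is much higher. A sublinear number of hidden arguments does not reduce the worst-case attack size by any constant factor. Under stable and preferred semantics, halving it takes about $0.17n$ hidden arguments.

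Earlier work treats the two extremes of this trade-off. Dvořák, Fandinno and Woltran [4] prove that the 2-valued signatures grow strictly with the attack size when no accepted argument is projected away. The 3-valued accounts in [5, 10] use a fixed set of arguments. At the other extreme, Flouris and Bikakis [8] translate SETAFs into AFs with additional arguments, possibly exponentially many (see also [12]). Dyrkolbotn [6] studies realizability under projection for AFs. Outside argumentation, counting bounds on the number of clauses in bounded-width CNF encodings appear in [9]. Witness sets [2] identify a binary word by a few of its coordinates. They may inspect both zeros and ones, whereas an attack can only ask for arguments to be accepted. We exploit this restriction through Tuza's weighted form [13] of Bollobás's set-pair argument [1]. Our constructions use the classical random covering argument [7].

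Our main contributions are the following.

- We prove a lower bound on the attack size, for any number of hidden arguments, under stable, preferred, admissible and complete semantics (Theorem 4).
- For stable and preferred semantics we match it up to additive logarithmic terms in both parameters (Theorem 6).
- For admissible and complete semantics, whose signatures are left open in [5], we give a second construction (Theorem 8). For $\log n\ll h\ll n$ it achieves the optimal saving $n-k$ up to a factor $2/\sqrt3+o(1)$.

Section 6 derives the asymptotics, with the calculations in an appendix.

## 2 Background

A *SETAF* is a pair $F=(A,R)$ with $A$ finite and $R\subseteq(2^A\setminus\{\emptyset\})\times A$. We call $B$ the *tail* and $|B|$ the *size* of the attack $(B,a)$. A set *attacks* $a$ if it contains the tail of an attack on $a$.

A *labelling* is a partition $\lambda=(\lambda_{\rm in},\lambda_{\rm out},\lambda_{\rm undec})$ of $A$. We write $\lambda\le\mu$ if $\lambda_{\rm in}\subseteq\mu_{\rm in}$ and $\lambda_{\rm out}\subseteq\mu_{\rm out}$. An attack *fires* in $\lambda$ if its tail lies in $\lambda_{\rm in}$. It is *countered* if its tail meets $\lambda_{\rm out}$. The following definitions are equivalent to those of [5, 8].

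**Definition 1.** A labelling of a SETAF is

- *conflict-free* ($\mathit{cf}$) if no attack fires on an in-argument and some attack fires on each out-argument;
- *admissible* ($\mathit{adm}$) if it is conflict-free and all attacks on in-arguments are countered;
- *complete* ($\mathit{com}$) if an argument is in exactly when all attacks on it are countered, and out exactly when some attack on it fires;
- *grounded* ($\mathit{grd}$) if it is the least complete labelling;
- *preferred* ($\mathit{prf}$) if it is a maximal admissible labelling;
- *stable* ($\mathit{stb}$) if it is admissible and no argument is undecided.

We write $\sigma(F)$ for the set of $\sigma$-labellings of $F$. We need three standard facts.

**Lemma 1.** *Let $F$ be a SETAF.*

1. *For complete $\lambda,\mu$ we have $\lambda_{\rm in}\subseteq\mu_{\rm in}$ iff $\lambda_{\rm out}\subseteq\mu_{\rm out}$.*
2. *For admissible $\lambda,\mu$ we have $\lambda_{\rm in}\cap\mu_{\rm out}=\emptyset$ iff $\mu_{\rm in}\cap\lambda_{\rm out}=\emptyset$. We then call $\lambda$ and $\mu$ compatible.*
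3. *Every set $Q$ of pairwise compatible admissible labellings has a least complete upper bound $\bigsqcup Q$.*

*Proof.* In a complete labelling, each of the two sets is a monotone function of the other. This gives (1). For (2), an argument in $\mu_{\rm in}\cap\lambda_{\rm out}$ is attacked by a subset of $\lambda_{\rm in}$, and this subset must meet $\mu_{\rm out}$. For (3), the componentwise union of $Q$ is admissible. Repeatedly label an argument in if all attacks on it are countered, and out if some attack on it fires. Each step preserves admissibility and is forced in every complete upper bound. ∎

**Proposition 2** ([5, Propositions 3 and 4]). *A non-empty set $\mathbb L$ of labellings of $A$ equals $\mathit{prf}(F)$ for some SETAF $F$ iff*

1. *$\lambda_{\rm out}\neq\emptyset$ implies $\lambda_{\rm in}\ne\emptyset$ for all $\lambda\in\mathbb L$, and*
2. *$\lambda_{\rm in}\cap\mu_{\rm out}\neq\emptyset$ for all distinct $\lambda,\mu\in\mathbb L$.*

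*It equals $\mathit{stb}(F)$ for some $F$ iff, in addition, no member has an undecided argument.*

**Definition 2.** Let $\mathbb L$ be a set of labellings of $A$, and let $H$ be disjoint from $A$. A SETAF $G$ on $A\cup H$ *realizes* $\mathbb L$ under $\sigma$ if $\{\xi|_A:\xi\in\sigma(G)\}=\mathbb L$. The arguments in $A$ are *visible* and those in $H$ are *hidden*.

For $n\geq1$ and $h\ge0$, let $k_\sigma(n,h)$ be the least $k\ge1$ with the following property. For every SETAF $F$ with $n$ arguments, $\sigma(F)$ is realized under $\sigma$ by a SETAF with at most $h$ hidden arguments and attacks of size at most $k$.

Clearly $k_\sigma(n,h)\le n$, and $k_\sigma(n,h)$ is non-increasing in $h$.

**Example 1.** For $n\ge2$, consider the $n$ labellings with one argument out and all others in. Without hidden arguments, realizing them under stable semantics needs attacks of size $n-1$. Indeed, if the attack that fires on $a$ omitted some $b\ne a$, it would also fire when $b$ is out and $a$ is in.

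Now split $A$ into halves $A_1,A_2$ and add hidden arguments $p_1,p_2$ that attack each other. For $a\in A_i$, use the attack $(\{p_i\}\cup(A_i\setminus\{a\}),a)$. This realizes the same set with attacks of size at most $\lceil n/2\rceil$.

Two semantics are settled at once. We have $k_{\mathit{grd}}(n,h)=1$: let undecided arguments attack themselves, and let one in-argument attack all out-arguments.

We also have $k_{\mathit{cf}}(n,h)=n$ for every $h$. Let $F$ have a single attack, with tail $A$. In any realization of $\mathit{cf}(F)$, the set $A$ is a minimal set that attacks one of its members. So there is an attack $(B,a)$ with $B\cup\{a\}=A$. As $a$ can never be out, $B=A$.

From now on, $\sigma\in\{\mathit{stb},\mathit{prf},\mathit{adm},\mathit{com}\}$.

## 3 A Lower Bound on the Size of Attacks

The trade-off is governed by the function
$$K(n,h)=\sup_{0<x<1}\frac{n\ln(2-x)-h\ln(1+x)}{\ln(1/x)}.$$
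Thus $k\ge K(n,h)$ iff $(2-x)^n\le(1+x)^hx^{-k}$ for all $x\in(0,1)$. We have $0<K(n,h)\le n$. Throughout, let
$$s=\lceil4\log_2(n+h+1)\rceil.$$

We first show that few attacks matter if we only look at sets that omit exactly $q$ visible arguments.

**Lemma 3.** *Let $G$ be a SETAF on $A\cup H$ with $|H|=h$ and attacks of size at most $k$. Let $0<x<1$ and $\mathcal Y=\{Y\subseteq A\cup H:|A\setminus Y|=q\}$. One can delete attacks from $G$ so that each $Y\in\mathcal Y$ attacks the same arguments as before, and each argument is the target of at most*
$$M=(1+x)^h\,x^{-k}\,(1-x)^{-q}$$
*attacks.*

*Proof.* Delete attacks for as long as the first property is preserved. Fix a target $a$. For each remaining attack $(B,a)$, some $Y_B\in\mathcal Y$ contains $B$ and no other tail of an attack on $a$. Put $Z_B=A\setminus Y_B$.

Fix $J\subseteq H$ and consider the tails of attacks on $a$ whose hidden part is $J$. If $B\neq B'$ are two of them, then $B'\not\subseteq Y_B$ and $J\subseteq Y_B$, so $B'$ meets $Z_B$.

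Choose $X\subseteq A$ by including each element independently with probability $x$. The events
$$B\cap A\subseteq X\quad\text{and}\quad Z_B\cap X=\emptyset$$
are then pairwise disjoint. Each has probability $x^{|B\cap A|}(1-x)^q\ge x^{k-|J|}(1-x)^q$. Hence at most $x^{|J|-k}(1-x)^{-q}$ tails have hidden part $J$. Summing over $J$ gives $M$. ∎

**Theorem 4.** *Let $\sigma\in\{\mathit{stb},\mathit{prf},\mathit{adm},\mathit{com}\}$ and $k=k_\sigma(n,h)$. Then*
$$(2-x)^n\le2^s(1+x)^hx^{-k}\qquad\text{for all }x\in(0,1).\tag{1}$$
*In particular, $k_\sigma(n,h)\ge K(n,h+s)-s$.*

*Proof.* Fix $x$, disjoint sets $A,H$ of sizes $n,h$, and $q$ with $0<q<n$. Let $N=n+h$. For a SETAF $G$ on $A\cup H$, let $\mathcal Z_\sigma(G)$ be the family of $q$-sets $Z\subseteq A$ for which $(A\setminus Z,Z,\emptyset)$ is the restriction of a $\sigma$-labelling of $G$.

Let $\mathcal Z$ be any non-empty family of $q$-subsets of $A$. By Proposition 2, some SETAF $F$ has
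$$\mathit{prf}(F)=\{(A\setminus Z,Z,\emptyset):Z\in\mathcal Z\}.$$
For each of the four semantics, these are exactly the members of $\sigma(F)$ without undecided arguments. Realize $\sigma(F)$, padding with isolated hidden arguments if necessary. We obtain a SETAF $G$ on $A\cup H$ with attacks of size at most $k$ and $\mathcal Z_\sigma(G)=\mathcal Z$.

The deletions of Lemma 3 do not change $\mathcal Z_\sigma(G)$. To see this, let $\xi$ restrict to $(A\setminus Z,Z,\emptyset)$ with $|Z|=q$. Then $\xi$ is admissible iff $\xi_{\rm in}$ attacks every out-argument and $\xi_{\rm in}\cup\xi_{\rm undec}$ attacks no in-argument. Both sets belong to $\mathcal Y$. This proves the claim for $\mathit{adm}$ and $\mathit{stb}$. Every admissible labelling lies below a preferred one, which is complete. Hence $\mathcal Z_{\mathit{prf}}=\mathcal Z_{\mathit{com}}=\mathcal Z_{\mathit{adm}}$ in every framework, and the claim follows for all four semantics.

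After the deletions, the attacks on one argument are described by $\lfloor M\rfloor$ words of length $k$ over $A\cup H$ and a blank symbol. Different families $\mathcal Z$ need different frameworks, so
$$2^{\binom nq}-1\le(N+1)^{kMN}.$$
Since $k\le N$ and $M\ge1$, we get $\binom nq\le1+N^3M\le(N+1)^3M$. That is,
$$\binom nq(1-x)^q\le(N+1)^3(1+x)^hx^{-k}.$$
This also holds for $q=0$ and $q=n$. Summing over $q$ gives (1). Finally, $2\le(1+x)/x$, so (1) implies $k+s\ge K(n,h+s)$. ∎

## 4 Stable and Preferred Semantics

We now generalise Example 1. The labellings are divided into classes whose members share many in-arguments. The hidden arguments select a class, and the shared arguments are left out of the attacks. The next lemma tells us how to divide a tail into $j$ hidden and $l$ visible arguments.

**Lemma 5.** *For every $0\le q\le n$ there are integers $0\le j\le h$ and $0\le l\le n-q$ with $j+l\le K(n,h)+2$ and*
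$$\binom nq\le(n+1)(h+1)\binom hj\binom{l+q}q .$$

*Proof.* For $q=0$ take $j=l=0$. Otherwise write $K=K(n,h)$ and put
$$j=\Big\lfloor\frac{(h+1)x}{1+x}\Big\rfloor,\qquad l=\Big\lfloor\frac{qx}{1-x}\Big\rfloor.$$
As $x$ runs through $(0,1)$, the sum $j+l$ grows from $0$ to infinity in steps of at most $2$. Choose $x$ with $K\le j+l\le K+2$. If $l>n-q$, replacing $l$ by $n-q$ proves the lemma. So assume $l\le n-q$.

The number $j$ is a mode of the binomial distribution with parameters $h$ and $x/(1+x)$. The number $l$ is a mode of the one with parameters $l+q$ and $x$, because $l\le(l+q+1)x\le l+1$. Therefore
$$\binom hj\frac{x^j}{(1+x)^h}\ge\frac1{h+1},\qquad\binom{l+q}qx^l(1-x)^q\ge\frac1{n+1}.$$
Multiplying these and using $j+l\ge K$, we obtain
$$(n+1)(h+1)\binom hj\binom{l+q}q\ \ge\ \frac{(1+x)^hx^{-(j+l)}}{(1-x)^q}\ \ge\ \frac{(2-x)^n}{(1-x)^q}\ \ge\ \binom nq .\qquad∎$$

**Theorem 6.** *For $\sigma\in\{\mathit{stb},\mathit{prf}\}$ we have*
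$$k_\sigma(n,h+2s)\le K(n,h)+s+3.$$
*The realizing SETAF can be chosen so that distinct $\sigma$-labellings have distinct restrictions to the visible arguments.*

*Proof.* The empty set of stable labellings is realized by a self-attacking argument. So let $\mathbb L\neq\emptyset$ satisfy the conditions of Proposition 2.

*Classes.* Fix $q$ and take $j,l$ from Lemma 5. A uniformly random set $D\subseteq A$ of size $n-q-l$ lies in a given $(n-q)$-set with probability $p=\binom{l+q}q/\binom nq$. Take $\lceil n/p\rceil$ independent samples. The probability that some $(n-q)$-set contains none of them is at most $2^ne^{-n}<1$.

Hence the members of $\mathbb L$ with $n-q$ in-arguments can be partitioned into at most $n(n+1)(h+1)\binom hj$ non-empty classes, each with a set $D$ such that all its members satisfy
$$D\subseteq\lambda_{\rm in}\quad\text{and}\quad|\lambda_{\rm in}\setminus D|=l.$$

*Codewords.* Let $H$ be the disjoint union of $H_1$ and $H_2$, with $|H_1|=2s$ and $|H_2|=h$. Since $\binom{2s}s\ge2^s\ge n(n+1)^2(h+1)$, each $q$ can be given its own supply of $n(n+1)(h+1)$ subsets of $H_1$ of size $s$.

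Give each class for $q$ a distinct *codeword* $C$, consisting of one of these subsets and a $j$-subset of $H_2$. The part in $H_1$ determines $q$ and hence $j$. So no codeword contains another.

*The framework.* For $\lambda$ in a class with set $D$ and codeword $C$, put $T_\lambda=C\cup(\lambda_{\rm in}\setminus D)$. Adapting the construction in [5], let $G$ have the attacks

- $(C,b)$ for each codeword $C$ and $b\in H\setminus C$;
- $(T_\lambda,a)$ for $\lambda\in\mathbb L$ and $a\in\lambda_{\rm out}$;
- $(T_\lambda\cup\{a\},a)$ for $\lambda\in\mathbb L$ and $a\in\lambda_{\rm undec}$.

Their size is at most $K(n,h)+s+3$.

Extend $\lambda$ to $\hat\lambda$ by labelling its codeword $C$ in and $H\setminus C$ out. Every other codeword meets $\hat\lambda_{\rm out}$. So does every $T_\mu$ with $\mu\ne\lambda$. For $\mu$ in another class this is due to its codeword. For $\mu$ in the same class, $\mu_{\rm in}$ meets $\lambda_{\rm out}$, which is disjoint from $D$. It follows that $\hat\lambda$ is admissible and that $\hat\lambda_{\rm in}$ attacks exactly the arguments in $\hat\lambda_{\rm out}$.

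Let $\xi$ be any admissible labelling of $G$. There is a $\lambda\in\mathbb L$ with $T_\lambda\cap\xi_{\rm out}=\emptyset$:

- If a visible argument is out, then some $T_\lambda$ lies in $\xi_{\rm in}$.
- If $\emptyset\neq\xi_{\rm out}\subseteq H$, then some codeword lies in $\xi_{\rm in}$, and any member of its class will do.
- If nothing is out, any $\lambda$ will do.

Every argument $a\notin\hat\lambda_{\rm in}$ is attacked by a subset of $T_\lambda\cup\{a\}$, so $a\notin\xi_{\rm in}$. Hence $\xi_{\rm in}\subseteq\hat\lambda_{\rm in}$, and therefore $\xi\le\hat\lambda$.

The labellings $\hat\lambda$ are pairwise incomparable, so they are exactly the preferred labellings of $G$. If no member of $\mathbb L$ has an undecided argument, they are also exactly the stable labellings. ∎

## 5 Admissible and Complete Semantics

Under admissible and complete semantics, two members of a class may be compatible. The realizing framework is then forced to have a labelling above both. This labelling must also restrict to a member of the given set, and it must be supported by small attacks.

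We use two sets per class. One is left out of the attacks that justify out-labels, and the other is left out of the attacks that block in-labels.

**Lemma 7.** *Let $|A|=n=m+t$ with $1\le t<m$. Any set of labellings of $A$ can be partitioned into at most $2(n+1)^3\exp\big(\frac{t^2}{3(m-t)}\big)$ classes with the following properties. The members of a class have equally many in-arguments. Each class has sets $D\subseteq E\subseteq A$ such that every member $\lambda$ satisfies*
$$D\subseteq\lambda_{\rm in},\qquad E\cap\lambda_{\rm out}=\emptyset,\qquad|\lambda_{\rm in}\setminus D|\le m,\qquad|A\setminus(\lambda_{\rm out}\cup E)|\le m.$$
*Moreover, $|\lambda_{\rm in}\setminus D|=m$ if $D\ne\emptyset$.*

*Proof.* Fix the numbers of in- and out-arguments, for which there are at most $(n+1)^2$ choices. Put $z=\min(t,n-|\lambda_{\rm in}|)$ and $u=\min(t,|\lambda_{\rm out}|)$, so that $u\le z$.

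Order $A$ at random. Let $D$ consist of the first $t-z$ elements and $E$ of the first $t-u$. The claims about cardinalities then follow from the first two conditions. A given $\lambda$ satisfies those two with probability at least
$$\Big(1-\frac zm\Big)^{t-z}\Big(1-\frac um\Big)^{z-u}\ge\exp\Big(-\frac{z(t-z)+u(z-u)}{m-t}\Big)\ge\exp\Big(-\frac{t^2}{3(m-t)}\Big)=:p.$$
The last step uses $z(t-z)+z^2/4\le t^2/3$. Since $3^ne^{-2n}<1$, some choice of $\lceil2n/p\rceil$ orders serves all labellings with these numbers. ∎

**Theorem 8.** *Let $\sigma\in\{\mathit{adm},\mathit{com}\}$, let $h\ge4$, and let $t$ be an integer with $1\le t<n/2$. If*
$$2^h\ge8h(n+1)^3\exp\Big(\frac{t^2}{3(n-2t)}\Big),$$
*then $k_\sigma(n,h)\le n-t+h$.*

*Proof.* Let $F=(A,R)$ have $n$ arguments and put $m=n-t$.

*A reduction.* We may assume that $\sigma(F)$ contains the labelling in which everything is undecided. This is automatic for $\mathit{adm}$.

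For $\mathit{com}$, let $\gamma$ be the grounded labelling. Let $F'$ be the SETAF on $\gamma_{\rm undec}$ with the attacks $(B\setminus\gamma_{\rm in},a)$, where $(B,a)\in R$, $a\in\gamma_{\rm undec}$ and $B\cap\gamma_{\rm out}=\emptyset$. The complete labellings of $F$ are those of $F'$, extended by $\gamma$. A realization for $F'$ thus gives one for $F$: add $\gamma_{\rm in}$ unattacked, and let one of its members attack each argument in $\gamma_{\rm out}$. If $F'$ has at most $m$ arguments, it is its own realization. Otherwise the hypothesis holds for $F'$ with the same $m$ and $h$.

*Selecting a class.* Partition $\sigma(F)$ by Lemma 7. The hidden arguments are $w$, $g$ and a set $H_0$ of size $h-2$. The *codewords* are all subsets of $H_0$ of size $j=\lfloor|H_0|/2\rfloor$. There are at least $2^{h-2}/h$ of them, so we can map the codewords onto the classes. The framework $G$ has the attacks

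- $(C,b)$ for each codeword $C$ and $b\in H_0\setminus C$;
- $(H_0,a)$ for $a\in A$;
- $(\{w\},w)$ and $(\{w\},g)$;
- $(C\cup B,a)$ for each codeword $C$ and each *local attack* $(B,a)$ of its class.

The local attacks are defined below. They have targets in $A\cup\{w\}$ and size at most $m+2$. So all attacks of $G$ have size at most $m+h$.

Consider an admissible labelling of $G$. If some $b\in H_0$ is in, then fewer than $j$ other members of $H_0$ are not out. In particular some member is out, so at least $j$ are in. Thus one codeword $C$ is in and $H_0\setminus C$ is out. The attacks $(H_0,a)$ and those of all other codewords are then countered. On $A\cup\{w,g\}$, only the local attacks for $C$ and the two attacks from $w$ remain relevant.

If no member of $H_0$ is in, then all of $H_0\cup A$ is undecided, and the restriction to $A$ belongs to $\sigma(F)$.

We can therefore fix a class $\mathcal C$, with its sets $D\subseteq E$, and one of its codewords. It remains to show that the $\sigma$-labellings selecting this codeword restrict to members of $\sigma(F)$, and that every member of $\mathcal C$ arises in this way.

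*Guards.* For $P\subseteq A$ let $\mathcal C[P]=\{\lambda\in\mathcal C:\lambda_{\rm out}\subseteq P\}$. For each semantics we will choose a monotone map $\Phi:2^{\mathcal C}\to2^A$ with $\Phi(\emptyset)=\emptyset$. The local attacks include the *guards*
$$(B\cup\{a\},a)\qquad\text{for }B\subseteq A\setminus E,\quad|B|\le m+1,\quad a\in A\setminus\Phi(\mathcal C[A\setminus B]).$$
A guard contains its target, so it never fires in a conflict-free labelling. For $a\in A\setminus P$ we claim that
$$P\text{ meets the tail of every guard on }a\iff a\in\Phi(\mathcal C[P]).\tag{2}$$

If $P$ misses $B$, then $\mathcal C[P]\subseteq\mathcal C[A\setminus B]$. This gives the direction from right to left.

Conversely, let $a\notin\Phi(\mathcal C[P])$ and $B_0=A\setminus(P\cup E)$. Then $\mathcal C[A\setminus B_0]=\mathcal C[P]$. If $|B_0|\le m+1$, the set $B_0$ yields a guard that $P$ misses. Otherwise take any $B\subseteq B_0$ of size $m+1$. By Lemma 7 it meets $\lambda_{\rm out}$ for every $\lambda\in\mathcal C$. So $\mathcal C[A\setminus B]=\emptyset$, and $B$ yields such a guard. This proves (2).

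*Admissible semantics.* Let $\Phi(Q)=\bigcup_{\lambda\in Q}\lambda_{\rm in}$. Besides the guards, the local attacks are $(D,w)$, whose local tail may be empty, and
$$((\lambda_{\rm in}\setminus D)\cup\{g\},a)\qquad\text{for }\lambda\in\mathcal C,\ a\in\lambda_{\rm out}.$$

Extend $\mu\in\mathcal C$ by labelling $w$ out and $g$ in. Some attack fires on each out-argument, and the attack on $g$ is countered. The guards on $\mu_{\rm in}$ are countered by (2). If $a\in\mu_{\rm in}\cap\lambda_{\rm out}$, then $\mu_{\rm out}$ meets $\lambda_{\rm in}\setminus D$ by Lemma 1(2). So the extension is admissible.

Conversely, let an admissible labelling have visible in-set $I$ and visible out-set $P$. If $a\in P$, then $g$ is in and $\lambda_{\rm in}\setminus D\subseteq I$ for some $\lambda\in\mathcal C$ with $a\in\lambda_{\rm out}$. Then $w$ is out, so $D\subseteq I$. Thus $\lambda_{\rm in}\subseteq I$, and $I$ attacks $a$ in $F$. If $a\in I$, then (2) gives $\lambda\in\mathcal C$ with $a\in\lambda_{\rm in}$ and $\lambda_{\rm out}\subseteq P$. So $P$ counters all attacks on $a$ in $F$. The restriction is therefore admissible in $F$.

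*Complete semantics.* Call $Q\subseteq\mathcal C$ a *clique* if its members are pairwise compatible. For any $Q\subseteq\mathcal C$, let $Q^\perp$ consist of the members of $\mathcal C$ compatible with all of $Q$. If $Q$ is a clique, then $Q\subseteq Q^{\perp\perp}\subseteq Q^\perp$, so $Q^{\perp\perp}$ is a clique too. For each clique $Q$, define a complete labelling of $F$ by
$$\nu^Q=\begin{cases}\bigsqcup Q&\text{if }|Q|\le1,\\ \bigsqcup Q^{\perp\perp}&\text{if }|Q|\ge2.\end{cases}$$
Passing to $Q^{\perp\perp}$ will let us compare these labellings without inspecting $E$.

The map $Q\mapsto\nu^Q$ is monotone. If $Q$ and $Q'\subseteq Q^\perp$ are cliques, then $\nu^Q$ and $\nu^{Q'}$ both lie below $\nu^{Q\cup Q'}$ and are thus compatible. Put
$$\Phi(Q)=\begin{cases}\nu^Q_{\rm in}&\text{if }Q\text{ is a clique},\\ A\setminus\bigcup\{\nu^{Q'}_{\rm out}:Q'\subseteq Q^\perp\text{ is a clique}\}&\text{otherwise.}\end{cases}$$
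By the compatibility just noted, $\Phi$ is monotone and
$$\Phi(Q)\cap\nu^{Q'}_{\rm out}=\emptyset\quad\text{for all }Q\subseteq\mathcal C\text{ and all cliques }Q'\subseteq Q^\perp.\tag{3}$$
Our reduction ensures $\Phi(\emptyset)=\emptyset$. Besides the guards, the local attacks are

- (a) $(\lambda_{\rm in}\setminus D,\ a)$ for $\lambda\in\mathcal C$ and $a\in\lambda_{\rm out}$;
- (b) $((\lambda_{\rm in}\setminus D)\cup\{c\},\ w)$ for $\lambda\in\mathcal C$ and $c\in A\setminus\lambda_{\rm in}$;
- (c) $((\nu^Q_{\rm in}\setminus E)\cup\{g\},\ a)$ for cliques $Q$ with $|Q|\ge2$ and $a\in\nu^Q_{\rm out}$.

By Lemma 7, these tails are non-empty and have size at most $m+1$. For (c), note that $\nu^Q_{\rm in}$ misses $\lambda_{\rm out}$ for any $\lambda\in Q$.

**Claim A.** *Let $Q$ be a clique and let the visible in-set be $\nu^Q_{\rm in}$. An attack (b) fires iff $|Q|\ge2$. If moreover $g$ is in exactly when $|Q|\ge2$, then the attacks (a) and (c) fire on exactly the arguments in $\nu^Q_{\rm out}$.*

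For $Q=\emptyset$ nothing fires. Otherwise $D\subseteq\nu^Q_{\rm in}$, so by Lemma 1(1) we have $\lambda_{\rm in}\setminus D\subseteq\nu^Q_{\rm in}$ iff $\lambda\le\nu^Q$. The members of $\mathcal C$ have distinct in-sets of equal size. This proves the assertion about (b) and settles the case $|Q|=1$.

Let $|Q|\ge2$. The attacks (c) for $Q$ fire on all of $\nu^Q_{\rm out}$, and the attacks (a) fire on nothing else. Suppose that an attack (c) for $Q'$ fires, so that $\nu^{Q'}_{\rm in}\subseteq\nu^Q_{\rm in}\cup E$. For $\kappa\in Q^\perp$, the set $\kappa_{\rm out}$ misses both $\nu^Q_{\rm in}$ and $E$. It therefore misses $\nu^{Q'}_{\rm in}$, and so $\kappa\in(Q')^\perp$. Hence $(Q')^{\perp\perp}\subseteq Q^{\perp\perp}$ and $\nu^{Q'}\le\nu^Q$. The target of the attack thus lies in $\nu^Q_{\rm out}$, which proves Claim A.

**Claim B.** *If $P\subseteq A$ and $a\in\Phi(\mathcal C[P])$, then $P$ meets the tail of every attack (a) or (c) on $a$.*

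Such an attack comes from a clique $Q'$ with $a\in\nu^{Q'}_{\rm out}$, where $Q'=\{\lambda\}$ in case (a). Since $D\subseteq E$, its tail contains $\nu^{Q'}_{\rm in}\setminus E$. If $P$ missed the tail, then $\kappa_{\rm out}$ would miss $\nu^{Q'}_{\rm in}$ for every $\kappa\in\mathcal C[P]$. This would give $Q'\subseteq\mathcal C[P]^\perp$, contradicting (3). This proves Claim B.

Now let a complete labelling have visible in-set $I$ and visible out-set $P$, and put $Q=\mathcal C[P]$. An attack (a) or (c) fires on each member of $P$. So Claim B gives $P\cap\Phi(Q)=\emptyset$. By (2) and Claim B, an argument of $A\setminus P$ has all its attacks countered iff it lies in $\Phi(Q)$. Hence $I=\Phi(Q)$.

For $\lambda,\mu\in Q$ we have $\lambda_{\rm in}=\Phi(\{\lambda\})\subseteq I$ and $\mu_{\rm out}\subseteq P$. So $Q$ is a clique and $I=\nu^Q_{\rm in}$. By Claim A, $w$ is out, and hence $g$ is in, iff $|Q|\ge2$. Claim A then gives $P=\nu^Q_{\rm out}$. The restriction is thus $\nu^Q\in\mathit{com}(F)$.

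Finally, extend $\lambda\in\mathcal C$ by leaving $w$ and $g$ undecided. Lemma 1(1) gives $\mathcal C[\lambda_{\rm out}]=\{\lambda\}$. By Claim A, local attacks fire on exactly $\lambda_{\rm out}$, provided that no guard fires. By (2) and Claim B, all attacks on $\lambda_{\rm in}$ are countered, so indeed no guard fires. By (2), each argument in $\lambda_{\rm undec}$ has an uncountered guard. The two attacks from $w$ neither fire nor are countered. So the extension is complete. ∎

## 6 The Asymptotic Trade-off

For stable and preferred semantics and $h\ge2s$, Theorems 4 and 6 give
$$K(n,h+s)-s\ \le\ k_\sigma(n,h)\ \le\ K(n,h-2s)+s+3.\tag{4}$$
We now state what our bounds mean in the different ranges of $h$.

**Theorem 9.** *Let $n\to\infty$ and $h=h(n)$.*

1. *Suppose that $h/\log n\to\infty$ and $h/n\to0$. For $\sigma\in\{\mathit{stb},\mathit{prf}\}$,*
$$k_\sigma(n,h)=n-(2+o(1))\sqrt{nh\ln2}.$$
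*For $\sigma\in\{\mathit{adm},\mathit{com}\}$,*
$$n-(2+o(1))\sqrt{nh\ln2}\ \le\ k_\sigma(n,h)\ \le\ n-(\sqrt3-o(1))\sqrt{nh\ln2}.$$
2. *If $h/n\to\eta\in(0,\infty)$ and $\sigma\in\{\mathit{stb},\mathit{prf}\}$, then $k_\sigma(n,h)/n\to K(1,\eta)\in(0,1)$.*
3. *If $h/n\to\infty$ and $\log h=o(n)$, then $k_\sigma(n,h)=(1+o(1))\,n/\log_2(h/n)$ for all four semantics.*
4. *For all four semantics, $k_\sigma(n,h)=(1-o(1))n$ iff $h=o(n)$.*

**Example 2.** Numerically, $K(1,\eta)=1/2$ at $\eta\approx0.17$, and $K(1,1)\approx0.253$. Under stable and preferred semantics, halving the worst-case attack size thus takes about $0.17n$ hidden arguments, although two sufficed in Example 1. Even with $n$ hidden arguments, some sets of labellings need attacks of size above $n/4$ when $n$ is large.

## 7 Discussion

We have measured how far hidden arguments can shrink the attacks used to realize the 3-valued signatures of [5]. They are unnecessary for grounded semantics and do not help in the worst case for conflict-free semantics. For stable and preferred semantics, the trade-off is given by $K$ up to logarithmic terms. The same lower bound holds for admissible and complete semantics.

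Three questions remain open. The first is the exact constant for admissible and complete semantics in Theorem 9(1), where we have only the bounds $\sqrt3$ and $2$. The second is the range $h=O(\log n)$, where we bound the saving by $O(\sqrt{n\log n})$ but do not determine it. The third is to find explicit sets of labellings that attain our lower bound, which rests on counting.

## Appendix: Proof of Theorem 9

Substituting $x=e^{-y}$ gives
$$n-K(n,h)=\inf_{y>0}\Big(n\varphi(y)+\frac{h\ln(1+e^{-y})}y\Big),\qquad\varphi(y)=1-\frac{\ln(2-e^{-y})}y.\tag{5}$$
The function $\ln(2-e^{-y})$ is concave and equals $y-y^2+O(y^3)$ near $0$. Hence $\varphi$ is positive and non-decreasing, with $\varphi(y)=y+O(y^2)$ near $0$.

**Part 1.** Let $1\le h=o(n)$ and $y_0=(h/n)^{1/4}$. For $y\le y_0$, the expression in (5) is uniformly $(1+o(1))(ny+h\ln2/y)$. The minimum of $ny+h\ln2/y$ is $2\sqrt{nh\ln2}$, attained at $y=\sqrt{h\ln2/n}\le y_0$. For $y\ge y_0$, the expression is at least $n\varphi(y_0)$, which is of larger order. Thus
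$$K(n,h)=n-(2+o(1))\sqrt{nh\ln2}.\tag{6}$$

Under the assumptions of Part 1 we have $s=o(h)$. So Theorem 4 and (4) give all claims except the upper bound for $\mathit{adm}$ and $\mathit{com}$. For that bound, fix $0<c<\sqrt3$. For large $n$, Theorem 8 applies with $t=\lfloor c\sqrt{nh\ln2}\rfloor$, and $h=o(t)$.

**Part 2.** We have $K(n,h)=nK(1,h/n)$. As a finite-valued supremum of affine functions, $K(1,\cdot)$ is convex and hence continuous on $(0,\infty)$. The limit now follows from (4). It is below $1$ by (5): the second summand is bounded away from zero for $y\le1$, and the first for $y\ge1$.

**Part 3.** Put $\ell=\ln(h/n)$ and take $x=n/(h\ell)$ in (1). Since $s=o(n)$, we get $k(\ell+\ln\ell)\ge n\ln2-o(n)$. This is the lower bound.

For the upper bound, we apply the known replacement of tails by new arguments [8, 12] block by block. Split $A$ into $\lceil n/b\rceil$ blocks $A_i$ of size at most $b=\lfloor\log_2(h/n-1)\rfloor$.

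For each $a\in A$, add a hidden argument $\bar a$ attacked by $a$. For each non-empty subset $B$ of a block, add a hidden argument $g_B$, attacked individually by every $\bar a$ with $a\in B$. This uses at most $n+n2^b\le h$ hidden arguments. Replace each attack $(B,a)$ of $F$ by
$$(\{g_{B\cap A_i}:B\cap A_i\ne\emptyset\},\ a).$$
All attacks now have size at most $\lceil n/b\rceil=(1+o(1))\,n/\log_2(h/n)$.

In an admissible labelling, $g_B$ is in only if all of $B$ is in, and out only if some member of $B$ is out. So its restriction is admissible in $F$.

Conversely, every labelling $\lambda$ of $A$ has a unique extension $\hat\lambda$ that satisfies the completeness conditions at all hidden arguments. In $\hat\lambda$, both implications are equivalences. Thus a replaced attack fires, or is countered, exactly when the original attack does or is. Hence $\hat\lambda$ is admissible, complete or stable iff $\lambda$ is. The map $\lambda\mapsto\hat\lambda$ is an order isomorphism between the complete labellings of the two frameworks, so it also matches their preferred labellings.

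**Part 4.** If $h=o(n)$, then Theorem 4 and (6), applied to $h+s$, give $k_\sigma(n,h)\ge n-o(n)$.

Otherwise $h\ge\eta n$ for infinitely many $n$, for some $0<\eta\le1/36$. By monotonicity it suffices to consider $h=\lfloor\eta n\rfloor$. Part 2 covers $\mathit{stb}$ and $\mathit{prf}$. For $\mathit{adm}$ and $\mathit{com}$, take $t=\lfloor\sqrt\eta\,n\rfloor$. Then $t^2/(3(n-2t))\le\eta n/2$. Since $\ln2>1/2$, Theorem 8 applies for large $n$ and gives $k_\sigma(n,h)\le(1-\sqrt\eta+\eta)n+1$. ∎
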